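# Detection Can Preclude Repair: A Precision Ceiling for Label Verification on Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a label-error detector be so precise that acting on it must lower worst-group accuracy (WGA)? We prove that it can. We study ridge-penalized logistic regression and least squares in the large-sample limit. Features are centered, anisotropic and elliptical, true labels come from a homogeneous halfspace, and groups combine the label with the sign of the leading principal component. Under uniform label noise, verifying the labels with the highest loss under the ridge model strictly lowers both accuracy and WGA. This holds for every partial budget and every retraining penalty, and it survives class quotas, ensembles and repeated rounds. For Gaussian features we derive a *precision ceiling*: every policy that uses only this model's score and the observed label does harm once its precision reaches an explicit threshold. At 20% noise and 10% model error, the threshold is about 76%. It is exact for least squares, and asymptotically exact for logistic regression as the penalty grows. Finally, in a two-dimensional example with a rare minority, strong regularization and noise near one half, repeated loss ranking at nearly perfect precision takes WGA from nearly 100% to nearly 0%.

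## 1 Introduction

A detector that is almost always right can make a classifier worse. In the Gaussian example of Section 5, a model trained under 20% uniform noise has a WGA of 50%. Verifying the 10% of labels with the highest loss finds an error on almost every query, and WGA falls to 41%. Another policy with the same budget almost never finds an error, and WGA rises to 67%.

Anonymous (2027) documents such inversions on vision and text benchmarks. That paper also proves that a group-blind policy can incur regret approaching 50 percentage points (pp), even with perfect detection. In its construction, however, no correction does harm, and the optimal policy itself has 100% precision. The construction shows that precision is insufficient for repair. It leaves a stronger question open: *can precision be incompatible with repair, and at what level does the conflict begin?*

We answer this question for linear classifiers without an intercept, in the large-sample model of Section 2. Our contributions are:

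1. **Loss ranking always harms in the elliptical model.** Under uniform noise, every non-constant policy that is monotone in the losses of ridge models strictly lowers accuracy and WGA. The same holds for gradient-descent checkpoints and for the models retrained in earlier rounds of loss ranking (Section 3).
2. **An explicit precision ceiling.** For Gaussian features and uniform noise, we allow any dependence on one model's score and the observed label. Precision at or above a threshold $D^\star$ forces harm. The threshold depends only on the noise rate and that model's test error, and it cannot be lowered in general (Section 4).
3. **Inversions of the largest possible size.** We compute the limiting WGA exactly in a two-dimensional family with a rare minority and strong regularization. As the noise rate approaches one half, the harm from repeated loss ranking can approach 100 pp (Section 5).

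## 2 Setting

### 2.1 Data and Groups

Let $d\ge2$, and let $z\in\mathbb R^d$ have a rotation-invariant, everywhere positive density with $\mathbb E z_1^2=1$. The standard Gaussian is the main example. Features and true labels are
$$x=\Sigma^{1/2}z,\qquad y=\operatorname{sign}(t\cdot z),\qquad \|t\|=1 .$$
We work in the eigenbasis of $\Sigma$, with eigenvalues $\sigma_1>\sigma_2\ge\dots\ge\sigma_d>0$. We assume that no coordinate of $t$ vanishes, and orient the axes so that all $t_i>0$.

The spurious attribute is $A=\operatorname{sign}(z_1)$, and the four groups are the values of $(y,A)$. The two groups with $A\ne y$ form the minority. WGA is the smallest of the four group accuracies on true labels.

Except in Section 5, the observed label $\tilde y$ is obtained by flipping $y$ independently with probability $\eta\in(0,1/2)$.

### 2.2 Verification and Retraining

A policy $Q$ queries each example with a probability depending on $(x,\tilde y)$. Queried labels are replaced by true labels, giving training labels $\hat y$. The **budget** $b>0$ is the probability of a query. The **precision** is $D=\Pr(\tilde y\ne y\mid\text{queried})$.

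Retraining minimizes the population objective
$$\mathbb E\big[\Psi(\theta\cdot x)-\hat y\,\theta\cdot x\big]+\tfrac\lambda2\|\theta\|^2,\qquad\lambda\ge0. \tag{1}$$
The choice $\Psi(s)=2\log(2\cosh(s/2))$ gives twice the logistic loss, and $\Psi(s)=s^2/2$ gives least squares. Results hold for both unless stated otherwise.

We represent a classifier by $v=\Sigma^{1/2}\theta$, so that it predicts $\operatorname{sign}(v\cdot z)$. Write $v_{Q,\lambda}$ for the retrained model and $v_{\varnothing,\lambda}$ for the model trained without verification. We say that $Q$ **harms at** $\lambda$ if $v_{Q,\lambda}$ has strictly lower accuracy and strictly lower WGA than $v_{\varnothing,\lambda}$. It **helps** if both are strictly higher.

### 2.3 Probes

A *probe* is a classifier $u$ used to choose queries. Its cross-entropy loss on an example increases with $-\tilde y\,u\cdot z$. *Loss ranking* queries the largest values of this quantity.

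For vectors with positive coordinates, write $v'\succ v$ if $v'_i/v_i$ is nonincreasing in $i$ and not constant. Call $u$ **tilted** if $u\succ t$. A tilted probe gives too much weight to high-variance directions. The unverified model $v_{\varnothing,\lambda}$ is tilted for every $\lambda>0$ (Appendix A.1).

## 3 Loss-Monotone Verification Always Harms in the Elliptical Model

A policy is **loss-monotone** for probes $u^1,\dots,u^k$ if its query probability is
$$q_{\tilde y}\big(-\tilde y\,u^1\cdot z,\ \dots,\ -\tilde y\,u^k\cdot z\big),$$
where $q_+,q_-:\mathbb R^k\to[0,1]$ are Borel functions, nondecreasing in each argument, and at least one is not constant.

**Theorem 1 (Harm at every budget and penalty).** *In the model of Section 2, let $Q$ be loss-monotone for finitely many tilted probes. Then, for every $\lambda\ge0$, $Q$ harms at $\lambda$ and $v_{Q,\lambda}$ is tilted.*

**Corollary 1.** *In the same model, each of the following policies harms at every $\lambda\ge0$, for every total budget in $(0,1)$:*

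1. *loss ranking by $v_{\varnothing,\lambda'}$ with $\lambda'>0$, either globally or with a quota in $(0,1/2)$ for each observed class;*
2. *ranking by average loss or average negative margin over finitely many such models, or over nonzero gradient-descent iterates on the noisy objective, started at zero with penalty $\lambda'\ge0$ and constant step size below $1/(\sigma_1+\lambda')$;*
3. *finitely many rounds of loss ranking, starting from $v_{\varnothing,\lambda'}$ with $\lambda'>0$ and retraining between rounds.*

*For one round of global loss ranking with $\lambda'=\lambda>0$, harm also holds for the empirical procedure on $N$ independent examples, almost surely for all large $N$.*

Item 1 includes the Loss and CB-Loss rules of Anonymous (2027). Item 2 includes area-under-the-margin ranking (Pleiss et al., 2020).

**Mechanism of harm.** Labels enter (1) only through the moment $\mu=\mathbb E[\hat yz]$. Uniform noise shortens this vector but leaves it parallel to $t$. Loss-monotone verification adds a nonnegative combination of $t$ and the probes. Although every edit restores a true label, the choice of edits carries the probes' bias into the training set. Appendix B gives the proof.

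**Retuning does not remove the effect.** The comparison in Theorem 1 holds along the whole regularization path. At $\lambda=0$, the noisy labels give a perfect classifier and the partly verified labels do not. For least squares, random verification and complete cleaning leave the decision boundary unchanged at every $\lambda$. In that case the harm comes entirely from which errors are selected.

## 4 High Precision Forces Harm for Gaussian Features

A policy can escape Theorem 1 by depending non-monotonically on the loss, as entropy sampling does. We now show that it must also give up precision.

A **single-probe policy** has a query probability that is any Borel function of $(u\cdot z,\tilde y)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For a probe with test error $\varepsilon\in(0,1/2)$, define $a^\star>0$ and $D^\star$ by
$$\frac{a^\star\Phi(a^\star)}{\varphi(a^\star)}=\cot^2(\pi\varepsilon),\qquad
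D^\star=\frac{\eta\Phi(a^\star)}{\eta\Phi(a^\star)+(1-\eta)\Phi(-a^\star)}. \tag{2}$$
Then $\eta<D^\star<1$.

**Theorem 2 (Precision ceiling).** *In the model of Section 2, let $z$ be Gaussian.*

*(a) For any tilted probe, every single-probe policy with precision $D\ge D^\star$ harms at every $\lambda\ge0$, whatever its budget.*

*(b) Fix any $\Sigma$, $t$ and $\eta$, and take $v_{\varnothing,\lambda}$ as the probe.*

- *For least squares, every $\lambda>0$ and every $D\in(0,D^\star)$, some single-probe policy with precision $D$ helps at $\lambda$.*
- *For logistic regression, every $\delta>0$ and all sufficiently large $\lambda$, some single-probe policy with precision above $D^\star-\delta$ helps at $\lambda$.*

Table 1: The ceiling (2) at 20% uniform noise, rounded.

| Probe test error $\varepsilon$ | 20% | 10% | 5% | 2% |
|---|---|---|---|---|
| $a^\star$ | 0.74 | 1.44 | 2.04 | 2.69 |
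| Ceiling $D^\star$ | 46% | 76% | 92% | 99% |

**Mechanism of the ceiling.** For a unit probe, let $p$ be the density of the true margin $y\,u\cdot z$. Correcting errors at margin $m$ adds the probe to $\mu$ with weight proportional to $-p'(m)/p(m)$. Corrections below the mode of $p$ counteract the probe's bias, and corrections above it reinforce the bias. The ceiling is the precision at the mode. A convexity argument shows that mixing easy and hard queries cannot beat it (Appendix C).

**A certificate without group labels.** The ceiling does not otherwise depend on the dimension, the covariance or the budget. Within this model, the noise rate, the probe's clean error and the policy's precision can certify that the worst group will lose accuracy.

## 5 Inversions Can Approach 100 Percentage Points

Theorems 1 and 2 determine the sign of the effect. The next example determines its size. It also allows noisier minority labels, so that complete cleaning can be strictly beneficial.

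Let $z$ be Gaussian in $\mathbb R^2$, and set
$$t=(\cos\beta,\sin\beta),\qquad \Sigma=\operatorname{diag}(1,\kappa),\qquad \lambda=1/\beta,\qquad 0<\kappa<1 .$$
The minority has mass $\beta/\pi$. Flip majority labels with probability $\eta$ and minority labels with probability $\eta'$, where $0<\eta\le\eta'<1/2$.

Let $u$ be the unverified model, scaled to unit length. The **boundary policy** queries every example with $|u\cdot z|\le\sqrt\beta$, and spends its remaining budget on the examples with the lowest loss.

**Theorem 3 (Size of the inversion).** *Fix cumulative budgets $0<b_1<\dots<b_T=b<\eta$. Define $\tau_j>0$ and $\xi_j$ by*
$$2\eta\Phi(-\tau_j)=b_j,\qquad \xi_j=\frac{2\eta\,e^{-\tau_j^2/2}}{1-2\eta}.$$
*In the example above, as $\beta\to0$:*

1. *Without verification, WGA tends to $W_0=\kappa(1-\eta-\eta')/(1-2\eta)$. After complete cleaning it tends to $\kappa$.*
2. *For $T$ rounds of loss ranking with these budgets, precision tends to $1$ and WGA tends to $W_T$, where*
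$$W_j=\frac{W_0+\kappa\,\xi_jW_{j-1}}{1+\xi_j}<W_0 .$$
3. *For the boundary policy with budget $b$, precision tends to $0$ and WGA tends to*
$$\min\left\{1,\ \frac{\kappa(1-2\eta W_0)}{1-2\eta}\right\}>\kappa .$$

Table 2: Limiting WGA (%) from Theorem 3, for one round with $b=\eta/2$.

| $(\eta,\eta')$ | $\kappa$ | Unverified | Completely cleaned | Loss ranking | Boundary policy |
|---|---|---|---|---|---|
| (0.2, 0.2) | 1/2 | 50.0 | 50.0 | 41.3 | 66.7 |
| (0.1, 0.4) | 1/2 | 31.3 | 50.0 | 28.7 | 58.6 |
| (0.4, 0.4) | 1/4 | 25.0 | 25.0 | 10.7 | 100.0 |

**Corollary 2.** *For every $\delta>0$ and $b\in(0,1/2)$, this family contains instances with uniform noise of each of the following kinds.*

1. *At budget $b$, one round of loss ranking has precision above $1-\delta$ and WGA below $\delta$. The boundary policy has precision below $\delta$ and WGA above $1-\delta$.*
2. *The unverified and completely cleaned models both have WGA above $1-\delta$. Finitely many rounds of loss ranking with total budget $b$ have precision above $1-\delta$ and leave WGA below $\delta$.*

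Both constructions take $\eta$ close to $1/2$. Proofs are in Appendix D.

## 6 Related Work

**Label verification and partial correction.** The protocol and the comparison between precision and WGA come from Anonymous (2027). Partial correction turns uniform noise into bounded, instance-dependent noise. Awasthi et al. (2015) show that adversarially placed noise of this kind can defeat averaging and hinge-loss minimization. Theorem 1 shows that standard detectors produce a harmful placement on every instance of our model. Yin et al. (2026) study learners that use the correction records themselves, which our bounds do not cover.

**Self-distillation and retraining.** Self-distillation amplifies spectral regularization (Mobahi et al., 2020; Borup & Andersen, 2021), and distillation can harm subgroups (Lukasik et al., 2022). Dang et al. (2026) show that a negative distillation weight improves over-regularized ridge regression. We borrow this view of bias. In verification, the distillation weight is induced by the choice of queries, and our theorems determine its sign from monotonicity or precision. Das et al. (2025) prove that retraining on predicted labels can help when the initial error comes from a finite sample. Our results concern the bias that persists with abundant data.

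**Probe-based data selection.** Kolossov et al. (2023), Dohmatob et al. (2025) and Cui & Lu (2026) give asymptotic analyses of selecting examples with a first-stage model. The Gaussian moments in Appendix C.1 also appear in the pruning analysis of Dohmatob et al. To our knowledge, earlier work gives neither a harm theorem for all loss-monotone verification policies nor a precision threshold that forces harm.

**Tools.** We use the reduction of the labels to one moment (Patrini et al., 2016) and the geometry of regression with elliptical features (Brillinger, 1982; Li & Duan, 1989). Appendix B.1 uses a qualitative form of Stein's lemma, which we prove directly.

## 7 Discussion and Conclusion

In the Gaussian model with uniform noise, high precision is enough to conclude that a policy based on one tilted probe does harm. To help, such a policy must spend more than a $1-D^\star$ fraction of its budget on labels that are already correct.

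**Scope.** Our results assume centered features, no intercept and a large sample relative to the dimension. They do not cover scores based on gradient norms or validation gradients. With class imbalance or limited data, cleaning can also move the intercept or reduce variance, and those gains may dominate. Indeed, Anonymous (2027) observes both gains and losses from loss ranking. Our tables evaluate formulas and report no experiments.

**Future directions.** Two questions remain open: (1) how the ceiling changes when dimension and sample size grow together; and (2) whether a comparable ceiling holds for log-concave features.

## A Geometry of Retraining

Write $c=\mathbb E|z_1|$. Rotation invariance gives $\mathbb E[\operatorname{sign}(u\cdot z)z]=cu$ for every unit vector $u$. Under uniform noise, the unverified label moment is therefore $\mu_\varnothing=(1-2\eta)ct$.

### A.1 The Minimizer

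Let $\psi=\Psi'$, so that $\psi(s)$ is $\tanh(s/2)$ or $s$. Rotation invariance gives
$$\mathbb E[\psi(v\cdot z)z]=h(\|v\|)\,v,\qquad h(r)=\mathbb E[\psi(rz_1)z_1]/r,\qquad h(0)=\psi'(0).$$
The ratio $\psi(s)/s$ lies in $(0,1]$ and is nonincreasing in $|s|$. Hence $h$ takes values in $(0,1]$ and is nonincreasing. Since $\psi$ is strictly increasing, so is $rh(r)$. For least squares, $h\equiv1$.

The objective (1) is strictly convex. It is coercive if $\lambda>0$ or the loss is least squares. In the remaining case, $\Psi(s)\ge|s|$ bounds it below by $(c-\|\mu\|)\|v\|$. If a positive fraction of the errors is left uncorrected, then $|\mathbb E[\hat y\mid z]|<1$ on a set of positive measure. Thus $\|\mu\|<c$, and the objective is again coercive.

The unique minimizer satisfies
$$v_i=\frac{\sigma_i\,\mu_i}{h(\|v\|)\sigma_i+\lambda}. \tag{3}$$
In particular, $v_{\varnothing,\lambda}$ is tilted for $\lambda>0$ and is a positive multiple of $t$ for $\lambda=0$.

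### A.2 More Tilt Means Lower Accuracy

**Lemma 1.** *Let $v$ be tilted or a positive multiple of $t$. If $v'\succ v$, then $v'$ is tilted and has strictly lower accuracy and WGA than $v$.*

*Proof.* Scale both vectors to unit length. Put $g_i=v_i/t_i$ and $r_i=v'_i/v_i$. Both sequences are positive and nonincreasing, and $r$ is not constant. So $v'$ is tilted, and equality of the norms forces $r_1>1>r_d$. In particular, $v'_1>v_1$.

Next,
$$t\cdot(v'-v)=\sum_i\frac{v_i'^2-v_i^2}{g_i(1+r_i)} .$$
The numerators sum to zero. If the $i$th is positive and the $j$th is negative, then $r_i>1>r_j$. Hence $i<j$ and $g_i(1+r_i)>g_j(1+r_j)$. Every positive numerator thus has a larger denominator than every negative one, so $t\cdot v'<t\cdot v$.

Let $\omega=\angle(v,t)$, $\gamma=\angle(v,e_1)$ and $\beta=\angle(t,e_1)<\pi/2$. We have shown that passing to $v'$ strictly increases $\omega$ and strictly decreases $\gamma$. The case $v=t$ shows that tilted vectors have $\gamma<\beta$.

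Two homogeneous halfspaces disagree with probability equal to their angle divided by $\pi$. The test error is therefore $\omega/\pi$. For the prediction $f$,
$$2\cdot\mathbf 1\{f\ne y,\ A\ne y\}=\mathbf 1\{f\ne y\}+\mathbf 1\{A\ne y\}-\mathbf 1\{f\ne A\}.$$
By the symmetry $z\mapsto-z$, the two minority groups have equal error rates, as do the two majority groups. These rates are, respectively,
$$\frac{\omega+\beta-\gamma}{2\beta}\qquad\text{and}\qquad\frac{\omega-\beta+\gamma}{2(\pi-\beta)}. \tag{4}$$
When $\gamma\le\beta$, the first is at least the second. Hence $\mathrm{WGA}=(\beta+\gamma-\omega)/(2\beta)$, which strictly decreases on passing to $v'$. □

### A.3 A Tilted Moment Causes Harm

**Lemma 2.** *Suppose $Q$ leaves a positive fraction of the errors uncorrected, and*
$$\mu_Q=\mu_\varnothing+c_0t+\sum_{j\ge1}c_ju^j$$
*with finitely many tilted $u^j$. If all coefficients are nonnegative and $c_j>0$ for some $j\ge1$, then $v_{Q,\lambda}\succ v_{\varnothing,\lambda}$ for every $\lambda\ge0$.*

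*Proof.* The hypothesis gives $\mu_Q\succ\mu_\varnothing$, and also $\mu_Q\ge\mu_\varnothing$ coordinatewise. By (3), the norm $r$ of the minimizer solves
$$\sum_i\frac{\mu_i^2}{(rh(r)+\lambda r/\sigma_i)^2}=1 .$$
The left side is strictly decreasing in $r$ and increasing in each $\mu_i>0$. Verification therefore increases $r$, and the corresponding values of $h$ satisfy $h_Q\le h_\varnothing$. Now
$$\frac{(v_{Q,\lambda})_i}{(v_{\varnothing,\lambda})_i}=\frac{(\mu_Q)_i}{(\mu_\varnothing)_i}\cdot\frac{h_\varnothing\sigma_i+\lambda}{h_Q\sigma_i+\lambda}.$$
Both factors are positive and nonincreasing in $i$, and the first is not constant. □

## B Loss-Monotone Policies

### B.1 Proof of Theorem 1

A correction changes $\hat yz$ by $2yz$. Hence $\mu_Q=\mu_\varnothing+2\eta\,\mathbb E[F(z)z]$, where
$$F(z)=\begin{cases}q_-(u^1\cdot z,\dots,u^k\cdot z),&t\cdot z\ge0,\\ -q_+(-u^1\cdot z,\dots,-u^k\cdot z),&t\cdot z<0.\end{cases}$$

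**The shift lies in a cone.** Let $w\ne0$ satisfy $w\cdot t\ge0$ and $w\cdot u^j\ge0$ for all $j$. Then $F$ is nondecreasing in the direction $w$. Let $z^\dagger$ be the reflection of $z$ in $w^\perp$. It has the same law as $z$, so
$$2\,\mathbb E[F(z)\,w\cdot z]=\mathbb E\big[(F(z)-F(z^\dagger))\,w\cdot z\big]\ge0, \tag{5}$$
because the integrand on the right is nonnegative. By Farkas' lemma, $\mathbb E[F(z)z]$ is a nonnegative combination of $t,u^1,\dots,u^k$.

**Some probe has a positive coefficient.** Take $w=e_1-t_1t$, so that $w\cdot t=0$. For a tilted $u$ with $g_i=u_i/t_i$,
$$w\cdot u=t_1\Big(g_1-\sum_it_i^2g_i\Big)>0 .$$
On every line parallel to $w$, the label is therefore constant, while each $u^j\cdot z$ runs from $-\infty$ to $\infty$.

Suppose $q_-$ is not constant; the other case is symmetric. On each such line with $y=1$, the function $F$ runs from $\inf q_-$ to the strictly larger value $\sup q_-$. The integrand on the right of (5) is thus positive far enough along each line. Since the density is positive, (5) is strict. As $w\cdot t=0$, some probe has a positive coefficient.

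On the same lines, $q_-<1$ on a half-line, so a positive fraction of the errors remains. Lemmas 2 and 1 complete the proof. □

### B.2 Proof of Corollary 1

The policies in items 1 and 2 threshold a nondecreasing function of the probe losses. They are non-constant because their budgets are partial. For these items it remains to check that gradient-descent iterates are tilted.

**Checkpoints.** Let $\alpha$ be the step size and $c'=(1-2\eta)c$. Gradient descent on $\theta$ gives iterates $v^k_i=t_ig_k(\sigma_i)$, where $g_0=0$, $h_k=h(\|v^k\|)$ and
$$g_{k+1}=g_k+\alpha\rho_k,\qquad \rho_k(\sigma)=c'\sigma-(h_k\sigma+\lambda')g_k(\sigma).$$
We claim that $\rho_k>0$ on $(0,\sigma_1]$. This is clear for $k=0$. If it holds through step $k$, then $g_{k+1}>g_k\ge0$, so $h_{k+1}\le h_k$ and
$$\rho_{k+1}(\sigma)\ge\big(1-\alpha(h_k\sigma+\lambda')\big)\rho_k(\sigma)>0 .$$
In particular, $h_kg_k<c'$. For $\sigma>\sigma'$,
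$$g_{k+1}(\sigma)-g_{k+1}(\sigma')=\big(1-\alpha(h_k\sigma+\lambda')\big)\big(g_k(\sigma)-g_k(\sigma')\big)+\alpha(\sigma-\sigma')\big(c'-h_kg_k(\sigma')\big).$$
By induction, $g_k$ is positive and strictly increasing for $k\ge1$. Hence $v^k$ is tilted.

**Repeated rounds.** After $j$ rounds, the queried set is $\bigcup_{i\le j}\{-\tilde y\,u^i\cdot z>\tau_i\}$ for finite thresholds $\tau_i$. This is a loss-monotone policy. If $u^1,\dots,u^j$ are tilted, Theorem 1 shows that it harms and that the next probe is tilted. Induction gives item 3.

**Finite samples.** We use the uniform strong law for VC-subgraph classes with an integrable envelope (van der Vaart & Wellner, 1996, Sections 2.4 and 2.6). It applies to indicators of halfspaces in $\tilde yz$, multiplied by any fixed integrable function.

By strong convexity, the empirical and population minimizers differ by at most $1/\lambda$ times the norm of the empirical gradient at the population minimizer. So they converge to each other whenever the empirical label moment converges. For the probe, this follows from the ordinary strong law.

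The empirical budget and label moment of the rule $\{-\tilde y\,u\cdot z>\tau\}$ converge uniformly in $(u,\tau)$. The same holds for closed halfspaces, so ties are negligible. The limits are continuous for $u\ne0$, and the limiting budget is strictly decreasing in $\tau$. Hence the empirical threshold, label moment and retrained model converge almost surely. Accuracy and WGA are continuous by (4), so the strict inequalities hold for all large $N$. □

## C The Precision Ceiling

### C.1 The Effect of One Correction

Scale $u$ to unit length and let $\omega=\pi\varepsilon=\angle(u,t)$. Write $t=u\cos\omega+n\sin\omega$, with $n$ a unit vector orthogonal to $u$. For an example, put
$$m=-\tilde y\,u\cdot z,\qquad a=m\cot\omega,\qquad R(a)=\varphi(a)/\Phi(a).$$

Given $u\cdot z=m$, the label is positive exactly when $n\cdot z>-a$. Together with the symmetry $z\mapsto-z$, this shows that, for each observed label, corrupted and correct examples have densities
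$$\eta\,\varphi(m)\Phi(a)\qquad\text{and}\qquad(1-\eta)\,\varphi(m)\Phi(-a) \tag{6}$$
in $m$. Among corrupted examples at $m$, the mean of $yz$ is
$$mu+R(a)n=\frac{R(a)}{\sin\omega}\,t+H(a)\,u,\qquad H(a)=a\tan\omega-R(a)\cot\omega .$$
The true margin has density $p(m)=2\varphi(m)\Phi(a)$, so $H(a)=-p'(m)/p(m)$.

Let $\nu$ be the law of $a$ among corrected examples. These have total mass $bD$, so
$$\mu_Q=\mu_\varnothing+2bD\left(\frac{\mathbb E_\nu R}{\sin\omega}\,t+(\mathbb E_\nu H)\,u\right). \tag{7}$$
By (6), the precision satisfies
$$\frac{1-D}{D}=\frac{1-\eta}{\eta}\left(\mathbb E_\nu\frac1{\Phi(a)}-1\right). \tag{8}$$

### C.2 Proof of Theorem 2(a)

The function $a\Phi(a)+\varphi(a)=\int_{-\infty}^a\Phi$ is positive and strictly increasing. Hence $R'=-R(a+R)<0$, and $H$ is strictly increasing. Its unique zero is $a^\star$.

View $H$ as a function of $s=1/\Phi(a)\in(1,\infty)$. Since $da/ds=-\Phi/R$,
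$$\frac{dH}{ds}=-\frac{\Phi(a)}{R(a)}\tan\omega-\big(a\Phi(a)+\varphi(a)\big)\cot\omega .$$
This derivative is strictly decreasing in $a$, hence strictly increasing in $s$. So $H$ is strictly convex in $s$.

Define $a_D$ by $1/\Phi(a_D)=\mathbb E_\nu[1/\Phi(a)]$. By (8),
$$D=\frac{\eta\Phi(a_D)}{\eta\Phi(a_D)+(1-\eta)\Phi(-a_D)},$$
which is strictly increasing in $a_D$. Thus $D\ge D^\star$ means $a_D\ge a^\star$. Since $\nu$ has a density, Jensen's inequality is strict:
$$\mathbb E_\nu H>H(a_D)\ge0 .$$
Both coefficients in (7) are therefore positive.

By (6), a policy correcting almost every error must query almost everything, and would have precision $\eta<D^\star$. So a positive fraction of the errors remains, and Lemmas 2 and 1 apply. □

### C.3 Proof of Theorem 2(b)

Fix $D\in(0,D^\star)$. By (6), the precision at a given value of $a$ is continuous and strictly increasing, and it equals $D$ at a point below $a^\star$. Slide a short interval across that point. By continuity, we obtain a bounded interval $I\subset(-\infty,a^\star)$ whose examples have precision exactly $D$.

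Query each example with $a\in I$ with probability $\zeta>0$. Since $H<0$ on $I$, equation (7) becomes
$$\mu_Q=\mu_\varnothing+\zeta(c_0t-c_1u),\qquad c_0,c_1>0 .$$
For small $\zeta$, this vector is positive and $\mu_\varnothing\succ\mu_Q$.

**Least squares.** By (3), both models multiply their moment by the same factors $\sigma_i/(\sigma_i+\lambda)$. Hence $v_{\varnothing,\lambda}\succ v_{Q,\lambda}$. The ratio $(v_{Q,\lambda})_i/t_i$ depends on $i$ only through $\sigma_i$. At $\zeta=0$ it is strictly increasing over the distinct eigenvalues, so $v_{Q,\lambda}$ is tilted for small $\zeta$. Lemma 1 shows that $Q$ helps.

**Logistic regression.** As $\lambda\to\infty$, equation (3) gives $\lambda v-\Sigma\mu\to0$, uniformly over bounded $\mu$. The unit probe tends to the tilted vector $u_\infty=\Sigma t/\|\Sigma t\|$, and its ceiling tends to the ceiling $D^\star_\infty$ of $u_\infty$.

Choose $I$ and a small $\zeta$ as above for the probe $u_\infty$, with precision in $(D^\star_\infty-\delta,D^\star_\infty)$. The least-squares argument, with factors $\sigma_i$, shows that $\Sigma\mu_Q$ has strictly higher accuracy and WGA than $\Sigma\mu_\varnothing$. For fixed $I$ and $\zeta$, the precision and $\mu_Q$ are continuous in the probe. Accuracy and WGA are continuous in the model. All the strict inequalities therefore persist for large $\lambda$. □

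## D The Two-Dimensional Construction

### D.1 Proof of Theorem 3

All limits are as $\beta\to0$, and $c=\sqrt{2/\pi}$.

**From moments to WGA.** Suppose $\mu_1\to M_1>0$ and $\mu_2/\beta\to M_2>0$. Since $h\le1$ and $\lambda=1/\beta$, equation (3) shows that the angle $\gamma$ between the model and $e_1$ satisfies $\gamma/\beta\to\kappa M_2/M_1$. Here $\omega=|\beta-\gamma|$. In (4), the minority error is $(1-\gamma/\beta)_+$ and the majority error tends to zero. Therefore
$$\mathrm{WGA}\to\min\{1,\ \kappa M_2/M_1\}. \tag{9}$$

**No cleaning and complete cleaning.** We have $\mathbb E[\tilde y\mid z]=(1-\eta-\eta')y+(\eta'-\eta)A$. Hence
$$\mu_\varnothing=c(1-\eta-\eta')\,t+c(\eta'-\eta)\,e_1,$$
which gives $M_1=c(1-2\eta)$ and $M_2=c(1-2\eta)W_0/\kappa$. Complete cleaning gives $\mu=ct$. Item 1 follows from (9), and $0<W_0\le\kappa<1$.

**Errors far from the boundary.** Let $u$ be a unit vector between $e_1$ and $t$. On the majority, $y=\operatorname{sign}(u\cdot z)$. On the minority, $|u\cdot z|\le\beta\|z\|$. A minority example with $|u\cdot z|>\sqrt\beta$ therefore lies in
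$$E=\{\|z\|>\beta^{-1/2}\}.$$
By Gaussian tails, $E$ contributes $o(\beta)$ to every probability and label moment.

Uniformly over $\tau\ge\sqrt\beta$, the errors with $|u\cdot z|>\tau$ consequently have mass $2\eta\Phi(-\tau)+o(\beta)$. Correcting them adds
$$2\eta c\,e^{-\tau^2/2}\,u+o(\beta) \tag{10}$$
to the label moment. Outside $E$, these errors are exactly the examples with $-\tilde y\,u\cdot z>\tau$.

**Loss ranking.** We use induction on the round $j$. Assume that the probe for each round $i\le j$ has $\gamma/\beta\to W_{i-1}\in(0,1)$, and that the threshold for each round $i<j$ tends to $\tau_i$.

For small $\beta$, all these unit probes lie between $e_1$ and $t$. Outside $E$, their scores differ by at most $\sqrt\beta$. Thus, for any fixed $\tau\in(0,\tau_{j-1})$, the set queried by the current probe at threshold $\tau$ eventually contains all earlier queries outside $E$. Here we take $\tau_0=\infty$.

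The cumulative budget at threshold $\tau$ therefore tends to $2\eta\Phi(-\tau)$. By monotonicity, the threshold for round $j$ tends to $\tau_j$. Outside $E$, every query is an error, so precision tends to $1$. By (10),
$$M_1=c(1-2\eta)(1+\xi_j),\qquad M_2=c(1-2\eta)\big(W_0/\kappa+\xi_jW_{j-1}\big).$$
Hence $\kappa M_2/M_1=W_j$. Since $0<\kappa W_{j-1}<W_0$, we have $0<W_j<W_0$. This completes the induction and proves item 2.

**Boundary policy.** The band $|u\cdot z|\le\sqrt\beta$ has vanishing mass. The other queries satisfy $\tilde y\,u\cdot z>\tau'$, where $\tau'$ has a positive limit because $b<1-\eta$. Outside $E$, these labels are already correct. Precision therefore tends to zero.

Outside $E$, the uncorrected errors are those with $|u\cdot z|>\sqrt\beta$. Subtracting (10) from the clean moment gives
$$\mu_Q=ct-2\eta c\,e^{-\beta/2}u+o(\beta).$$
Thus $M_1=c(1-2\eta)$ and $M_2=c(1-2\eta W_0)$. Item 3 follows from (9) and $W_0<1$. □

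### D.2 Proof of Corollary 2

Take $\eta'=\eta>b$, so that $W_0=\kappa$. We may assume $\delta<1$.

For item 1, set $\kappa=(1-2\eta)/(2\eta)$ and take $\eta$ close enough to $1/2$ that $\kappa<\delta$. Loss ranking has limiting WGA below $\kappa$. The boundary policy has limiting WGA $\kappa(1-2\eta\kappa)/(1-2\eta)=1$.

For item 2, set $\kappa=1-\delta/2$, choose $T$ with $\kappa^T<\delta/2$, and put $b_j=jb/T$. The $\xi_j$ increase with $j$, so $W_j\le(1+\xi_1)^{-1}+\kappa W_{j-1}$. Therefore
$$W_T\le\kappa^T+\frac1{(1+\xi_1)(1-\kappa)} .$$
As $\eta\to1/2$, the threshold $\tau_1$ stays bounded and $\xi_1\to\infty$. Hence $W_T<\delta$ for some $\eta<1/2$.

In both cases, Theorem 3 gives the claim for all sufficiently small $\beta$. □
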